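# Identification and Estimation in Nonlinear Mendelian Randomization under Unknown Selection on Exposure and Outcome

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear Mendelian randomization (MR) is usually applied to volunteer biobanks, where selective participation can create a causal curve of any shape. We show that the true curve can be recovered from the participants alone. We assume a continuous instrument and a participation probability that is a product of three unknown factors, depending on the exposure and outcome, the exposure and instrument, and the unobserved confounders. For smooth nonseparable equations that are monotone in scalar disturbances, a valid instrument identifies the causal slope whenever the dependence between the disturbances has no continuous symmetry. This condition is also necessary when the local dependence function is analytic and nowhere zero. In the additive model with a constant genetic effect, linear pleiotropy and no exposure–instrument interaction in selection, the curve is identified up to a linear term. This requires that instrument and outcome be dependent given the exposure, and excludes two explicit families of disturbance laws. For a valid instrument of strength $\gamma$ in the additive model, under smoothness and rank conditions, the minimax error for a contrast of a $k$-smooth curve ($k\ge3$) has order $\min\{1,(n\gamma^2)^{-k/(2k+1)}+(n\gamma^4)^{-1/2}\}$. We also give an exact test under normality, and an identification result for logistic outcomes when the instrument distribution is known.

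## 1 Introduction

Nonlinear MR uses genetic variation to learn how the effect of an exposure changes with its level. The main approaches are residual stratification [1], doubly-ranked stratification [2, 3] and control function regression. Wang, Huang and Jia [4] developed the last into a semi-parametric method (spMR) that allows horizontal pleiotropy and binary outcomes, and applied it to UK Biobank.

These methods require the instrumental variable (IV) to be independent of the confounders among the people analysed. However, only about 5.5% of those invited joined UK Biobank [5], and participation that depends on the exposure or outcome generally destroys this independence [6]. Nonlinear MR has also produced clearly biased curves for negative control outcomes [7]. Selection and heterogeneous genetic effects have both been proposed as explanations [8, 9].

The usual corrections need outside information. Weighting needs a reference sample [10], and nonparametric selection models need data on non-participants and a variable that shifts participation [11]. Other methods exploit the fact that the law of an auxiliary variable, given the variables driving selection, is unaffected by selection. They use the population law of that variable, together with a parametric model [12] or a completeness condition [13].

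Without outside information, certain conditional odds ratios remain recoverable [14, 15], but under unmeasured confounding they are not causal effects. Additive noise models without hidden confounding have been studied under outcome-dependent selection [16] and truncation [17]. Nonseparable IV models have been identified under random sampling [18, 19]. To our knowledge, no earlier result identifies a nonparametric causal curve from a selected sample alone when both the confounding and the joint selection on exposure and outcome are unknown.

This study has two parts. The first concerns identification under the product-form selection model (2) below. We show that the local odds ratio between IV and outcome obeys a transport equation whose velocity is the causal slope. We then determine when that equation has a unique solution. The second part concerns estimation in the additive model. Under smoothness and rank conditions, we construct an explicit estimator and prove that its rate is optimal for every sample size and IV strength. Proofs are in the Supplementary Note.

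## 2 Methods

### 2.1 Model setting

Let $Z$ be a continuous IV with density $\pi$, such as a polygenic score. Let $U$ collect all unobserved variables, of any dimension, and suppose that $Z\perp U$ in the population. The exposure and outcome satisfy

$$X=q(Z,V),\qquad Y=F(X,W),\tag{1}$$

where the scalar disturbances $V$ and $W$ are functions of $U$. They correspond to $\delta_1$ and $\delta_2$ in [4]. Observed covariates can be conditioned on throughout.

The participation indicator $S$ satisfies

$$P(S=1\mid Z,U)=s(X,Y)\,t(X,Z)\,r(U),\tag{2}$$

where $s,t,r$ are unknown measurable functions with values in $[0,1]$ and $Er(U)>0$. Taking $t=r=1$ gives arbitrary selection on exposure and outcome. Let $e^{L(v,w)}$ be the density of $(V,W)$ after the law of $U$ is reweighted by $r/Er$. Subscripts $x,y,z,v,w$ denote partial derivatives.

We fix a window $\mathcal X\times\mathcal Y\times\mathcal Z$ of bounded open intervals and observe independent participants who fall in it. Restriction to a window is itself selection of the form (2). The interval $\mathcal Z$ may be arbitrarily short.

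**Assumption 1.** The functions $s,t,\pi$ are positive on the window, and $L\in C^3(\mathbb R^2)$. The functions $q$ and $F$ are $C^2$ on $\overline{\mathcal Z}\times\mathbb R$ and $\mathbb R^2$. Both map onto $\mathbb R$ in their second argument, and $q_v>0$, $F_w>0$, $q_z\ne0$.

Monotonicity of $q$ is the rank-preserving assumption of the doubly-ranked method. It allows the genetic effect to vary between individuals. The outcome equation allows the exposure to interact with the disturbance.

Write $V=\nu(X,Z)$ and $W=\mu(X,Y)$, and define

$$\varphi(x,y)=F_x(x,\mu(x,y)),\qquad \tau(x,z)=1/q_z(z,\nu(x,z)).$$

Our target is the causal slope $\varphi$. Each individual's dose-response curve solves $y'=\varphi(x,y)$, and $\varphi=f'$ when $F(x,w)=f(x)+w$.

A quantity is *identified* if it takes the same value in every model of the stated class that gives the same law of participants in the window. In Theorems 1 and 2, conditions on $L$ beyond Assumption 1 are imposed on the true model only.

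### 2.2 Identification in the nonseparable model

Let $p$ be the observed density. The local log odds ratio $K$ between outcome and IV is the continuous function satisfying, almost everywhere,

$$\log\frac{p(x,y,z)\,p(x,y',z')}{p(x,y',z)\,p(x,y,z')}=\int_y^{y'}\!\!\int_z^{z'}K(x,\cdot,\cdot).\tag{3}$$

Let $M=L_{vw}$ be the local dependence function [20] of the disturbances.

**Lemma 1.** *Under Assumption 1, $K$ exists, is identified, and equals $M(\nu,\mu)\,\nu_z\mu_y$. It satisfies*

$$K_x+(\varphi K)_y+(\tau K)_z=0.\tag{4}$$

Equation (4) contains none of $s,t,r$, and it is linear in the unknown pair $(\varphi,\tau)$. At each exposure level, the odds ratio between $Y$ and $Z$ is a copy of the odds ratio between $W$ and $V$ in different coordinates. Aligning the copies at neighbouring levels shows how each person's outcome moves with the exposure. The alignment is ambiguous only when the pattern can be moved onto itself.

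**Definition.** A *symmetry* of $M$ on an open rectangle is a pair of $C^1$ functions $a(v)$, $b(w)$ such that $(aM)_v+(bM)_w=0$ there.

Let $\Omega_x=\nu(x,\mathcal Z)\times\mu(x,\mathcal Y)$. Where $M$ is smooth and nonzero, define

$$R=\frac{(\log|M|)_{vw}}{M},\qquad R^*=\frac{R_vR_w}{M},\qquad J=R_vR^*_w-R_wR^*_v .$$

**Theorem 1.** *Consider the models (1)–(2) that satisfy Assumption 1.*

*(a) If $M$ has no nonzero symmetry on $\Omega_x$, then $\varphi(x,\cdot)$ and $\tau(x,\cdot)$ are identified.*

*(b) Suppose that $M$ is real analytic and nowhere zero on $\mathbb R^2$. Then $\varphi$ is identified on $\mathcal X\times\mathcal Y$ if and only if $M$ has no nonzero symmetry on $\mathbb R^2$. If it has one, $\varphi(x,\cdot)$ is not identified at any $x\in\mathcal X$.*

*(c) In the setting of (b), $\varphi$ is identified if $J\neq0$ at a single point. At a given point, $J=0$ is a nontrivial polynomial condition on the derivatives of $M$ of order at most four.*

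**Remark 1.** By (c), identification is the generic case in the setting of (b). The condition in (a) is also a property of the observed law, because symmetries of $M$ on $\Omega_x$ correspond to symmetries of $K(x,\cdot,\cdot)$.

**Remark 2.** Here confounding is the source of information. If $V\perp W$ under the reweighted law, then $K=0$ and (4) says nothing.

### 2.3 The additive model with horizontal pleiotropy

The control function assumption $W=h(V)+e$ with $e\perp V$, used in [4], is a symmetric case. When $h$ is smooth and $h'\ne0$, the pair $(1/h',1)$ is a symmetry. We therefore treat the additive model separately:

$$X=\beta Z+V,\qquad Y=f(X)+\alpha Z+W,\qquad P(S=1\mid Z,U)=s(X,Y)\,t(Z)\,r(U).\tag{5}$$

Here $\beta\ne0$, the pleiotropic effect $\alpha$ and the curve $f\in C^2$ are unknown.

Replacing $f(x)$ by $f(x)+\alpha x/\beta$ and $W$ by $W-\alpha V/\beta$ removes $\alpha$ and leaves $f''$ unchanged. Thus $f''$ is the most that can be learned when $\alpha$ is unknown, even without selection. In this subsection, $L$ and Assumption 1 refer to the model after this replacement. Let $\Omega=\bigcup_{x\in\mathcal X}\Omega_x$.

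**Theorem 2.** *Consider the models (5) that satisfy Assumption 1.*

*(a) Suppose that $K(x,\cdot,\cdot)\not\equiv0$ for a dense set of $x\in\mathcal X$. Then $f''$ is identified on $\mathcal X$ unless one of the following holds throughout $\Omega$, for a constant $M_0$:*

- *(E1) $M=M_0e^{\lambda v}$ with $\lambda\ne0$;*
- *(E2) $M=M_0$, and $L_{vvv}$ is a nonzero constant.*

*In these cases $f''$ is still identified up to adding a multiple of $e^{-\lambda x}$, with $\lambda=0$ for (E2).*

*(b) If $L$ is real analytic on $\mathbb R^2$, then $f''$ is identified if and only if $M$ is not of the form $M_0e^{\lambda v}$ with $M_0\in\mathbb R$ and $\lambda\ne0$.*

*(c) Suppose that $f''$ is identified, that $\alpha=0$ is known, and that $1,L_{vv},L_{vw}$ are linearly independent on $\Omega$. Then $f'$ and $\beta$ are identified.*

**Remark 3.** The hypothesis in (a) says that $Y$ and $Z$ are dependent given $X=x$ among participants. Part (b) covers correlated normal disturbances, for which $M$ is a nonzero constant. In that case a single invalid IV identifies the nonlinear part of the curve under every selection mechanism allowed in (5).

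### 2.4 Estimation

Take model (5) with $\alpha=0$ and window $(0,1)^3$. We estimate the contrast $\Delta=f(x_1)-f(x_0)$ for fixed $0\le x_0<x_1\le1$. Let $\gamma\in(0,1]$ be the order of the IV strength. When $Z$ and $V$ have variances of order one, the proportion of exposure variance explained (PVE) has order $\gamma^2$.

Fix a probability density $\chi\in C_c^\infty(0,1)$, and put $\psi_1=\chi(y)\chi(z)$ and $\psi_2=\chi'(y)\chi(z)$. Integrating over $(y,z)$, define

$$A_j(x)=\frac1\gamma\iint\psi_jK,\qquad B_j(x)=\frac1\gamma\iint\psi_jK_y,\qquad C_j(x)=\frac1{\gamma^2}\iint\psi_jK_z.$$

Equation (4) gives $A_j'+f'B_j+\vartheta C_j=0$ for $j=1,2$, where $\vartheta=\gamma/\beta$. Hence

$$\vartheta=-\frac{\int_0^1(A_2'-A_1'B_2/B_1)\,dx}{\int_0^1(C_2-C_1B_2/B_1)\,dx},\qquad \Delta=-\int_{x_0}^{x_1}\frac{A_1'+\vartheta C_1}{B_1}\,dx.\tag{6}$$

For an integer $k\ge3$ and constants $c_*,C_*>0$, let $\mathcal P(\gamma)$ contain the models satisfying Assumption 1 and the following conditions.

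1. The genetic effect satisfies $\gamma\le\beta\le2\gamma$.
2. We have $\|f\|_{C^k[0,1]}\le1$, $\|L\|_{C^{k+2}([-2,2]^2)}\le C_*$ and $\|\log\pi_t\|_{C^k[0,1]}\le C_*$. Here $\pi_t$ is the density on $(0,1)$ proportional to $\pi t$.
3. The observed density of $(X,Y)$ lies between $1/C_*$ and $C_*$.
4. (Rank condition.) We have $|B_1|\ge c_*$ on $[0,1]$, and $\left|\int_0^1(C_2-C_1B_2/B_1)\,dx\right|\ge c_*$.

No smoothness of $s$ is required.

In the first stage, we estimate the conditional density of the *IV* given exposure and outcome:

$$\hat p(z\mid x,y)=\sum_{i=1}^n\omega_i(x,y)\,\ell_0^{-1}G\{(z-Z_i)/\ell_0\}.$$

The $\omega_i$ are local polynomial weights of degree $k-1$ with bandwidth $\ell=(n\gamma^2)^{-1/(2k+1)}$. They use a smooth kernel that is positive on $(-1,1)^2$ and zero elsewhere. The kernel $G$ is bounded, has compact support and integral one, and has vanishing moments of orders $1,\dots,k-1$. Its bandwidth is $\ell_0=n^{-1/(2k)}$.

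In the second stage, we use $K=\partial_y\partial_z\log p(z\mid x,y)$ and move all $y$ and $z$ derivatives onto $\psi_j$ by integration by parts. Substituting $\hat p$ gives $\hat A_j,\hat B_j,\hat C_j$, and (6) then gives $\hat\Delta$. Logarithms and ratios are truncated as specified in the proof.

**Theorem 3.** *Fix $k\ge3$, $0<c_*\le1/3$ and a sufficiently large $C_*$. Uniformly over $n\ge1$ and $\gamma\in(0,1]$,*

$$\inf_{\tilde\Delta}\ \sup_{\mathcal P(\gamma)}E|\tilde\Delta-\Delta|\ \asymp\ \min\left\{1,\ (n\gamma^2)^{-k/(2k+1)}+(n\gamma^4)^{-1/2}\right\},$$

*where the infimum is over all estimators. The estimator $\hat\Delta$ attains this rate.*

**Remark 4.** For a fixed IV strength the rate is $n^{-k/(2k+1)}$. This is the optimal pointwise rate for regression with neither confounding nor selection [21]. For weak IVs, uniform consistency over $\mathcal P(\gamma)$ is possible exactly when $n\gamma^4\to\infty$. The relevant quantity is thus $n\cdot\mathrm{PVE}^2$, in place of the familiar $n\cdot\mathrm{PVE}$.

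### 2.5 Causal inference

Under normality, as in the main simulation design of [4], exact inference is available. Write $f(x)=\theta_0x+\sum_{j=1}^m\theta_jf_j(x)$ with known basis functions, and let $\theta=(\theta_1,\dots,\theta_m)$. To test $\theta=\theta^0$, fit the least squares regression

$$Z\ \sim\ 1+X+\Big\{Y-\sum_j\theta_j^0f_j(X)\Big\}+f_1(X)+\dots+f_m(X).\tag{7}$$

**Theorem 4.** *In model (5), let $(Z,V,W)$ be nondegenerate normal and let $t=r=1$. Use all participants, without a window. Suppose that $n>m+3$ and that the design of (7) has full column rank almost surely. If $\theta=\theta^0$, the $F$ statistic for the last $m$ terms has exactly the $F_{m,n-m-3}$ distribution. This holds for all $\alpha$, $\beta$ and $s$ with $P(S=1)>0$.*

**Remark 5.** Taking $\theta^0=0$ tests linearity, and inverting the test gives exact confidence sets, as in [22]. In general the tested coefficients equal $-c_2(\theta-\theta^0)$ for a constant $c_2$. This constant is nonzero exactly when $\alpha\ne\beta\operatorname{Cov}(V,W)/\operatorname{Var}(V)$.

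### 2.6 Binary outcome

Consider the logistic model of [4], with both functions unknown:

$$X=\beta Z+V,\qquad \operatorname{logit}P(Y=1\mid Z,V)=f(X)+h(V),\qquad Z\perp V.$$

Let $P(S=1\mid Z,V,Y)=s(X,Y)\,r(V)$, and use the window $\mathcal X\times\{0,1\}\times\mathcal Z$. Assume that $f,h\in C^2$ and $\beta\ne0$, and that $s$, $r$, $\pi$ and the density of $V$ are positive.

**Theorem 5.** *Suppose that $\pi$ is known and that $h$ is not constant on any interval. Suppose also that either $\beta$ is known or $h$ is not affine on $\mathcal X-\beta\mathcal Z$. Then $f'$ is identified on $\mathcal X$.*

**Remark 6.** Logistic regression among participants cannot give this result, since selection adds the unknown function $\log\{s(x,1)/s(x,0)\}$ to $f$.

## 3 Analytical Examples

### 3.1 Selection can produce any curve

Let $Z,V,e$ be independent standard normal variables, with $X=\beta Z+V$ and $Y=V+e$. The exposure has no effect. For any function $g$, take $s(x,y)=\exp[-\{y-2g(x)\}^2/2]$. Completing the square shows that, among participants,

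$$Y\mid X,Z\ \sim\ N\{g(X)+V/2,\ 1/2\}.$$

The control function regression on the true residual $V$ fits exactly, has homoscedastic normal errors, and reports the curve $g$. By contrast, the regression of $Z$ on $(X,Y)$ remains linear, and the test in Theorem 4 keeps its level.

### 3.2 A model without symmetry

Let $r=1$, let $V$ be normal, and let $W\mid V=v\sim N(\rho v,e^{-\lambda v})$ with $\rho\lambda\ne0$. Then $M=\lambda e^{\lambda v}\xi$, where $\xi=\rho v+\rho/\lambda-w$. A symmetry on any rectangle satisfies

$$(a'+\lambda a+b')\,\xi+\rho a-b=0.$$

Fixing either variable gives a linear differential equation in the other, so $a$ and $b$ are smooth. Applying $\partial_v\partial_w$ shows that $(a'+\lambda a)'=\rho b''$, so both sides are constant. Applying $\partial_w^2$ then gives $b''=0$.

Thus $a'+\lambda a$ is constant, and so is $c=a'+\lambda a+b'$. Differentiating the displayed equation in $v$ gives $a'=-c$. Since $a'+\lambda a$ is constant, $c=0$. It follows that $a$ and $b=\rho a$ are constant and that $\lambda a=c=0$.

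Theorem 1(a) therefore applies on every window. Any nonzero amount of this heteroscedasticity identifies the causal slope in the full nonseparable model.

## 4 Discussion

Control function methods study the outcome given the exposure and the IV, a law that selection distorts. We instead use the odds ratio between outcome and IV, or the law of the IV given the phenotypes. The invariance of these objects is known [12, 14, 15]. What we add is that they determine a confounded nonparametric causal curve, together with the exceptions and the optimal rate. The population distribution itself is not recovered.

Several ingredients have precedents. Torgovitsky [19] uses the invariance of the law of the disturbances across instrument values in unselected data. Regression of genotype on phenotypes is used in association testing [23], and dependence on an auxiliary variable identifies nonlinear independent component models [24]. Our symmetries are the Killing fields of the metric $M\,dv\,dw$, a type of metric used in optimal transport [25]. The use of curvature invariants to exclude Killing fields is classical, and the extension step in Theorem 1(b) is an elementary analogue of Nomizu's theorem [26]. The estimator uses partial means in the sense of [27].

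This study has limitations. Some restriction such as (2) is necessary, because unrestricted selection on $(X,Y,Z)$ can reshape the observed density at will. Our restriction excludes, for example, general interactions between exposure and confounders in selection. We require a continuous IV and monotonicity in scalar disturbances. The rate is proved only for the additive model, and its rank condition excludes jointly normal disturbances. The estimator's tuning uses $k$, $\gamma$ and the class constants. We report no simulations or data analysis.

## 5 Conclusion

Under product-form selection and the dependence conditions above, nonlinear MR identifies the causal curve without information on non-participants. With linear pleiotropy in the additive model, it identifies the curve up to a linear term. In the class of Theorem 3, selection leaves the usual nonparametric rate intact for a fixed IV, but consistency requires $n\cdot\mathrm{PVE}^2$ to diverge.

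## Supplementary Note

### S1 Proof of Lemma 1

Reweighting by $r(U)$ preserves $Z\perp U$. For fixed $z$, the map $(x,y)\mapsto(\nu,\mu)$ has Jacobian $\nu_x\mu_y$. Hence

$$p(x,y,z)\propto\{s(x,y)\mu_y\}\,\{t(x,z)\pi(z)\nu_x\}\,e^{L(\nu(x,z),\,\mu(x,y))}.\tag{8}$$

The factors in braces cancel in (3). This gives $K=M\nu_z\mu_y$, which is determined by the observed law because it is continuous.

Implicit differentiation gives $\varphi=-\mu_x/\mu_y$ and $\tau=-\nu_x/\nu_z$. Therefore

$$\begin{aligned}
K_x&=(M_v\nu_x+M_w\mu_x)\nu_z\mu_y+M(\nu_{xz}\mu_y+\nu_z\mu_{xy}),\\
(\varphi K)_y&=-M_w\mu_x\nu_z\mu_y-M\nu_z\mu_{xy},\\
(\tau K)_z&=-M_v\nu_x\nu_z\mu_y-M\nu_{xz}\mu_y.
\end{aligned}$$

These three expressions sum to zero. ∎

### S2 Proof of Theorem 1

**(a)** Mark a second model with the same observed law by tildes. Subtracting the two versions of (4) gives

$$\{(\tilde\varphi-\varphi)K\}_y+\{(\tilde\tau-\tau)K\}_z=0.$$

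Fix $x$, and define $C^1$ functions by $a(\nu(x,z))=(\tilde\tau-\tau)\nu_z$ and $b(\mu(x,y))=(\tilde\varphi-\varphi)\mu_y$. The display becomes $\{(aM)_v+(bM)_w\}\nu_z\mu_y=0$. Thus $(a,b)$ is a symmetry on $\Omega_x$, and so it vanishes.

**(b)** We first show that a symmetry on any rectangle extends analytically to $\mathbb R^2$. Its equation is

$$a'+b'+a\,M_v/M+b\,M_w/M=0.$$

For a fixed $w$, this is a linear ordinary differential equation for $a$ with coefficients analytic on $\mathbb R$. Hence $a$ extends analytically to $\mathbb R$, and likewise $b$. The identity theorem extends the equation to $\mathbb R^2$. Sufficiency now follows from (a).

Conversely, let $(a,b)$ be a nonzero symmetry. We may assume $b\not\equiv0$. Indeed, if $b\equiv0$, then $aM=u(w)$ for a nowhere vanishing function $u$, and $(0,1/u)$ is also a symmetry.

Cut off $a$ and $b$ smoothly, leaving them unchanged near a compact rectangle that contains every $\Omega_x$. Let $\mathsf A_\sigma$ and $\mathsf B_\sigma$ be their flows. For small $|\sigma|$, on that rectangle,

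$$M(\mathsf A_\sigma v,\mathsf B_\sigma w)\,\mathsf A_\sigma'(v)\,\mathsf B_\sigma'(w)=M(v,w),\tag{9}$$

because the $\sigma$-derivative of the left side vanishes by the symmetry equation.

Take $\sigma(\cdot)\in C_c^\infty(\mathcal X)$ with small $C^1$ norm, and set

$$\tilde\nu(x,z)=\mathsf A_{\sigma(x)}\nu(x,z),\qquad\tilde\mu(x,y)=\mathsf B_{\sigma(x)}\mu(x,y).$$

Then $\tilde\nu_x=\mathsf A_\sigma'(\nu)\{\nu_x+\sigma'a(\nu)\}>0$, $\tilde\nu_z\ne0$ and $\tilde\mu_y>0$. These functions therefore define structural equations satisfying Assumption 1. Give the new disturbances density $e^L$, and take $\tilde r=1$.

By (9), $\tilde K=K$. Thus, on the window, $L(\tilde\nu,\tilde\mu)-L(\nu,\mu)$ is a bounded function of $(x,y)$ plus a bounded function of $(x,z)$. Absorb these functions and the Jacobian ratios in (8) into $\tilde s$ and $\tilde t$, and multiply by constants so that both are at most one. The two models then have the same observed law, while

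$$\tilde\varphi-\varphi=-\sigma'(x)\,b(\mu)/\mu_y.$$

We can choose $\sigma'\ne0$ at any prescribed $x$. Since $b$ is analytic and nonzero, it does not vanish on an interval. Hence $\varphi(x,\cdot)$ is not identified.

**(c)** Take the logarithm of the absolute value in (9), apply $\partial_v\partial_w$, and divide by (9). This shows that $R$ is invariant under the local flow of any symmetry. Differentiating that invariance and using (9) again shows that $R^*$ is invariant. Hence

$$aR_v+bR_w=0,\qquad aR^*_v+bR^*_w=0.$$

If $J\ne0$ at a point, then $a=b=0$ near that point, and so everywhere by analyticity.

After multiplication by a power of $M$, the quantity $J$ is a polynomial in the derivatives of $M$ of order at most four. To see that this polynomial is nonzero, take $\log M=(v^2w+vw^2)/2+v^3w/6$. Up to terms of degree at least three, $R=v+w+v^2/2$ and $R^*=1+v$. Thus $J(0,0)=-1$. ∎

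### S3 Proof of Theorem 2

Take two models with the same observed law, both reduced to $\alpha=0$. Put $d=\tilde f-f$, $v=x-\beta z$ and $w=y-f(x)$.

By (8), $L(v,w)-\tilde L(\tilde v,\tilde w)$ is almost everywhere a function of $(x,y)$ plus a function of $z$. By continuity, its $z$-derivative $-\beta L_v+\tilde\beta\tilde L_v$ depends on $z$ only. Apply the operator $\partial_x+\tilde f'\partial_y+\tilde\beta^{-1}\partial_z$, which annihilates $\tilde v$ and $\tilde w$. With $\kappa=1-\beta/\tilde\beta$, we obtain

$$\kappa L_{vv}(v,w)+d'(x)M(v,w)=c(z)\tag{10}$$

on the window, for some $C^1$ function $c$. Next apply $\mathcal D=\partial_x+f'\partial_y+\beta^{-1}\partial_z$, which annihilates $v$ and $w$. With $\eta=c'/\beta$, this gives

$$d''(x)\,M(v,w)=\eta(z).\tag{11}$$

**(a)** If $\eta\equiv0$, then $d''=0$ on a dense set, because $K=-\beta M$. Hence $d''\equiv0$.

Otherwise, choose $z_0$ with $\eta(z_0)\ne0$. By (11), $d''$ never vanishes, and $M=\eta(z)u(x)$ with $u=1/d''$. Both factors are $C^1$ because $M$ is. The identity $\mathcal DM=0$ gives $\beta\eta u'+\eta'u=0$.

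Evaluating at $z_0$ shows that $u'/u$ is a constant $\lambda$, and then $\eta'=-\beta\lambda\eta$. Thus $M=M_0e^{\lambda v}$ with $M_0\ne0$, and $d''$ is a multiple of $e^{-\lambda x}$. If $\lambda\ne0$, this is (E1). If $\lambda=0$, applying $\partial_x+f'\partial_y$ to (10) gives $\kappa L_{vvv}=-M_0d''$. The right side is a nonzero constant, so (E2) holds.

**(b)** Suppose that $M$ is not of the stated form. Then $M\not\equiv0$, so analyticity gives the hypothesis of (a) and excludes (E1). Under (E2), $L(\cdot,w)$ would be a cubic polynomial on $\mathbb R$ for every $w$, and $e^L$ would not be integrable. Hence $f''$ is identified.

Conversely, let $M=M_0e^{\lambda v}$ with $\lambda\ne0$. Then $L_v-M_0e^{\lambda v}w$ depends on $v$ only. Replacing $f$ by $f+e^{-\lambda x}$ changes $\partial_zL(x-\beta z,y-f(x))$ by $\beta M_0e^{-\lambda\beta z}$, a function of $z$. The change in the log density is therefore a bounded function of $(x,y)$ plus a bounded function of $z$. These can be absorbed into $s$ and $t$, so $f''$ is not identified.

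**(c)** Here $d''=0$, so $c$ is constant by (11). Linear independence in (10) gives $\kappa=d'=0$. ∎

### S4 Proof of Theorem 3

Constants below do not depend on $n$, $\gamma$ or the model. Put

$$N=n\gamma^2,\qquad\varepsilon_1=N^{-k/(2k+1)}=\ell^k,\qquad\varepsilon_2=(n\gamma^4)^{-1/2}.$$

If $n\gamma^4<1$, or if $n$ is below a fixed constant, the estimator $\hat\Delta=0$ attains the upper bound. For Steps 1–5 we therefore assume $N\ge n^{1/2}$. We also assume that $\ell_0$ is small enough to avoid boundary effects on the support of $\chi$.

**Step 1: the conditional density.** Let $\Lambda=\log p(z\mid x,y)$. Then

$$\Lambda=\log\pi_t(z)+H-\log\int_0^1\pi_te^H\,dz,\qquad H=-\beta\int_0^zL_v(x-\beta z',y-f(x))\,dz'.$$

Condition 2 gives $\|H\|_{C^k}\lesssim\gamma$ and $\|H_{zz}\|_{C^k}\lesssim\gamma^2$. Thus $p(z\mid x,y)$ is bounded away from zero and has bounded $C^k$ norm. Its $(x,y)$-derivatives of orders $1$ to $k$ are $O(\gamma)$. Since $K=-\beta M$, $K_y=-\beta M_w$ and $K_z=\beta^2M_v$, the functions $A_j,B_j,C_j$ have bounded $C^1$ norms.

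We now specify the truncations. Each agrees with the original function on the range allowed by the class.

- Replace $\log$ by a function with bounded first and second derivatives, and let $\hat\Lambda$ be its value at $\hat p$.
- Replace $1/B_1$ and $B_2/B_1$ by bounded functions of $(B_1,B_2)$ with bounded continuous gradients. Do the same for the reciprocal of the denominator of $\vartheta$.
- Project $\hat\vartheta$ onto $[1/2,1]$.

**Step 2: the design.** Divide $[0,1]^2$ into equal squares whose side is comparable to a sufficiently small fixed multiple of $\ell$. By Condition 3 and Chernoff's bound, every square contains between two fixed positive multiples of $n\ell^2$ observations, except on an event of probability $O(\ell^{-2}e^{-cn\ell^2})=O(1/n)$. Set $\hat\Delta=0$ on that event. Otherwise, condition on all the $(X_i,Y_i)$.

The normalized local Gram matrices then have eigenvalues bounded above and away from zero. This follows by comparing sums of squared polynomials over the squares with their integrals. Consequently $\omega_i$ vanishes unless $|X_i-x|,|Y_i-y|\le\ell$, and

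$$|\omega_i|\lesssim\frac1{n\ell^2},\qquad|\partial_x\omega_i|\lesssim\frac1{n\ell^3},\qquad\Big|\sum_i\omega_i\Phi(X_i,Y_i)-\Phi(x,y)\Big|\lesssim\ell^k\|D^k\Phi\|_\infty\tag{12}$$

for every $\Phi\in C^k$. The last bound follows from Taylor's theorem, since the weights reproduce polynomials of degree below $k$. In Steps 3–5, $\|\cdot\|_2$ denotes the conditional root mean square and $p=p(z\mid x,y)$.

**Step 3: pointwise bounds.** Smoothing in $z$ contributes bias $O(\ell_0^k)=O(n^{-1/2})$. By (12), the total bias of $\hat p$ is $O(\gamma\varepsilon_1+n^{-1/2})$.

Put $v_n=(n\ell^2\ell_0)^{-1}$. Since $k\ge3$, we have $v_n\le n^{-1+2/7+1/6}\le n^{-1/2}$. The summands of $\hat p$ are independent and $O(v_n)$, and their total variance is $O(v_n)$. The fourth central moment of $\hat p$ is therefore $O(v_n^2)$. Taylor expansion gives

$$\left\|\hat\Lambda-\Lambda-\frac{\hat p-p}{p}\right\|_2\lesssim\gamma^2\varepsilon_1+n^{-1/2}.\tag{13}$$

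Since $\sum_i\partial_x\omega_i=0$, the mean of $\partial_x\hat p$ is $O(\gamma+n^{-1/2}/\ell)=O(\gamma)$. Its variance is $O(v_n/\ell^2)=O(\gamma^2)$, because $\ell_0\ge N^{-1/k}$ gives $N\ell^4\ell_0\ge N^{1-4/7-1/3}\ge1$. Hence

$$\sup_x\|\hat A_j'(x)\|_2\lesssim1.\tag{14}$$

**Step 4: partial means.** Each of $\gamma(\hat A_j-A_j)$, $\gamma(\hat B_j-B_j)$ and $\gamma^2(\hat C_j-C_j)$ has the form $\iint\zeta(\hat\Lambda-\Lambda)\,dy\,dz$. The weight $\zeta$ is $\partial_y\partial_z\psi_j$, $-\partial_y^2\partial_z\psi_j$ and $-\partial_y\partial_z^2\psi_j$, respectively. Write this integral as $T(x)+Q(x)$, where

$$T(x)=\iint\zeta\,\frac{\hat p-E\hat p}{p}\,dy\,dz.$$

The variable $T(x)$ is a sum of independent centred terms, each bounded by a constant times $(n\ell)^{-1}1\{|X_i-x|\le\ell\}$. Therefore, for every bounded nonrandom function $g$,

$$\|T(x)\|_2\lesssim(n\ell)^{-1/2}=\gamma\varepsilon_1,\qquad\Big\|\int_0^1 gT\,dx\Big\|_2\lesssim n^{-1/2}\|g\|_\infty.\tag{15}$$

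Apart from the remainder (13) and a term $O(n^{-1/2})$, the quantity $Q(x)$ equals $\int\sum_i\omega_i(x,y)\Phi_{x,y}(X_i,Y_i)\,dy$. Here

$$\Phi_{x,y}(x',y')=\int\zeta(y,z)(e^{\delta}-1)\,dz,\qquad \delta=\Lambda(x',y',z)-\Lambda(x,y,z).$$

This function vanishes at $(x,y)$, and its $C^k$ norm in $(x',y')$ is $O(\gamma)$.

For $C_j$, the norm is $O(\gamma^2)$. Indeed, $e^\delta-1-\delta$ has norm $O(\gamma^2)$. Two integrations by parts give $\int\zeta\delta\,dz=-\int(\partial_y\psi_j)\,\delta_{zz}\,dz$, and $\delta_{zz}$ is a difference of values of $H_{zz}$.

Combining these bounds with (12), (13) and (15), we obtain, uniformly in $x$,

$$\|\hat A_j-A_j\|_2+\|\hat B_j-B_j\|_2\lesssim\varepsilon_1,\qquad\text{and, for }C_j,\quad\gamma^{-2}\|Q\|_2\lesssim\varepsilon_1+\varepsilon_2.\tag{16}$$

**Step 5: the upper bound.** Formula (6) is built from integrals of $gA_j'$ and $gC_j$ over intervals, where $g$ is $1$, $1/B_1$ or $B_2/B_1$. Each such $g$ has bounded $C^1$ norm. Its estimate $\hat g$ is bounded and satisfies $\|\hat g-g\|_2\lesssim\varepsilon_1$.

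First,

$$\int(\hat g\hat A_j'-gA_j')=\int(\hat g-g)\hat A_j'+\int g\,(\hat A_j-A_j)'.$$

Both terms have expected absolute value $O(\varepsilon_1)$. For the first, use (14) and the Cauchy–Schwarz inequality. For the second, integrate by parts and use (16).

Second,

$$\int(\hat g\hat C_j-gC_j)=\int(\hat g-g)C_j+\gamma^{-2}\int\hat gQ+\gamma^{-2}\int(\hat g-g)T+\gamma^{-2}\int gT.$$

By (15) and (16), the expected absolute values of the four terms are bounded by constants times $\varepsilon_1$, $\varepsilon_1+\varepsilon_2$, $\varepsilon_1^2/\gamma$ and $\varepsilon_2$. Moreover $\varepsilon_1^2/\gamma\le N^{-1/2}/\gamma=\varepsilon_2$.

The true integrals are bounded, and the truncations are bounded and Lipschitz. It follows that $E|\hat\vartheta-\vartheta|$, and then $E|\hat\Delta-\Delta|$, are $O(\varepsilon_1+\varepsilon_2)$.

**Step 6: the lower bound.** Take the disturbances of Section 3.2 with $V$ standard normal and $\rho=\lambda=1$. Let $f=0$, $\beta=\gamma$ and $t=1$, and let $Z$ be uniform on $(0,1)$. Then $M=(1+v-w)e^v$, and

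$$B_2=0,\qquad B_1=C_2=\int\chi(z)e^{x-\gamma z}\,dz\ge e^{-1}>1/3.$$

In this model and each alternative below, choose $s$ so that the observed $(X,Y)$ is uniform. This is possible because the population density of $(X,Y)$ is bounded above and below on the square. For large $C_*$, this model and all sufficiently small perturbations of $(f,L)$ in $C^k\times C^{k+2}$ then lie in $\mathcal P(\gamma)$, uniformly in $\gamma$.

By Hoeffding's lemma, the Kullback–Leibler divergence between the samples from two such models is at most

$$\frac n2\iint\sup_z|H-\tilde H|^2\,dx\,dy.\tag{17}$$

For the first alternative, take a smooth function $d$ with $d(x_1)\ne d(x_0)$. Set $\tilde f=\epsilon d$, and require on $[-2,2]^2$ that

$$\tilde L_v(v,w)=L_v(v,w+\epsilon d(v)).$$

Integrating in $v$, cutting off the perturbation and renormalizing gives a log density within $O(\epsilon)$ of $L$ in $C^{k+2}$. With $v=x-\gamma z$,

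$$\tilde H_z=-\gamma L_v\big(v,\ y-\epsilon\{d(x)-d(x-\gamma z)\}\big).$$

Thus $|H-\tilde H|\lesssim\epsilon\gamma^2$, and (17) is $O(n\gamma^4\epsilon^2)$. Choose $\epsilon=c\min(1,\varepsilon_2)$ for a small constant $c$. The two contrasts differ by a fixed multiple of $\epsilon$.

For the second alternative, assume $n\gamma^4\ge1$, so that $\ell\le1$. Keep $L$ and set $\tilde f(x)=c\,\ell^kd_0\{(x-x_1)/\ell\}$. Here $d_0$ is smooth, equals one at zero, and is supported in $(x_0-x_1,\,x_1-x_0)$. Then $|H-\tilde H|\lesssim\gamma|\tilde f(x)|$, so (17) is $O(c^2n\gamma^2\ell^{2k+1})=O(c^2)$. The two contrasts differ by $c\,\varepsilon_1$.

For small $c$, both divergences are at most $1/2$. Pinsker's inequality and Le Cam's two-point bound give the stated lower bound. ∎

### S5 Proof of Theorem 4

The vector $(Z,X,Y-f(X))$ is an invertible linear transformation of $(Z,V,W)$, so it is nondegenerate normal. Conditioning on $(X,Y)$ is the same as conditioning on $(X,Y-f(X))$. Hence

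$$Z\mid X,Y\sim N\big(c_0+c_1X+c_2\{Y-f(X)\},\ \sigma^2\big)$$

for constants $c_0,c_1,c_2$ and $\sigma>0$. Since $S\perp Z\mid X,Y$, the same law holds among participants.

Conditionally on the phenotypes, (7) is therefore a normal linear model whose last $m$ coefficients are $-c_2(\theta-\theta^0)$. The null distribution follows. Finally, $c_2=0$ exactly when $Y\perp Z\mid X$ in the population. The coefficient of $Z$ in $E(Y\mid X,Z)$ is $\alpha-\beta\operatorname{Cov}(V,W)/\operatorname{Var}(V)$, which proves Remark 5. ∎

### S6 Proof of Theorem 5

Let $p_V$ be the density of $V$. With $v=x-\beta z$, the observed density is proportional to

$$s(x,y)\,\pi(z)\,r(v)\,p_V(v)\,\frac{e^{y\{f(x)+h(v)\}}}{1+e^{f(x)+h(v)}}.$$

Take two models with the same observed law. Comparing $y=1$ with $y=0$ shows that $h(x-\beta z)-\tilde h(x-\tilde\beta z)$ depends on $x$ only. Differentiation gives

$$\beta h'=\tilde\beta\tilde h',\qquad\beta h''=\tilde\beta\tilde h'',\qquad\beta^2h''=\tilde\beta^2\tilde h''.$$

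Thus $\tilde\beta=\beta$ under either hypothesis, and $\tilde h-h$ is constant. Absorb that constant into $\tilde f$.

Now take $y=0$. Since $\pi$ is common to both models,

$$\log\{1+e^{f(x)+h(v)}\}-\log\{1+e^{\tilde f(x)+h(v)}\}$$

is almost everywhere a function of $x$ plus a function of $v$. Its mixed derivative therefore vanishes. With $\phi(u)=e^u/(1+e^u)^2$, this reads

$$h'(v)\left[f'(x)\,\phi\{f(x)+h(v)\}-\tilde f'(x)\,\phi\{\tilde f(x)+h(v)\}\right]=0.$$

Fix $x$. Since $h$ is not constant on $x-\beta\mathcal Z$, we have $f'(x)\phi\{f(x)+u\}=\tilde f'(x)\phi\{\tilde f(x)+u\}$ for $u$ in an interval. By analyticity this holds for all real $u$. Integrating over $u$ gives $f'(x)=\tilde f'(x)$. ∎
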